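# Certifying the Estimation Error of the Constrained Lasso

Claude

*Autonomous unpublished manuscript*

***Abstract*— Error bounds for the constrained lasso rest on a restricted strong convexity (RSC) condition on the $n\times p$ design. Random designs satisfy it up to sparsity $n/\log p$, but the known efficient tests stop near $\sqrt n$. This paper proves that this square-root bottleneck is a worst-case complexity barrier. Under the randomized exponential time hypothesis, no polynomial-time algorithm distinguishes a design that satisfies RSC as well as a random matrix does from one with $\sqrt n\log^7 n$ linearly dependent columns. The threshold is sharp up to logarithmic factors. Consequently, the estimation error of the lasso on a given design cannot be approximated within a factor $n^{1/4}/\log^7 n$, and in the noiseless case the exponent $1/4$ is optimal. Efficient honest confidence sets have the same square-root threshold.**

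## I. Introduction

### A. Problem Formulation

Suppose that we observe
$$y=X\beta^*+\sigma w\in\mathbb R^n,$$
where $X\in\mathbb R^{n\times p}$ is known, $n<p$, and $w$ is a standard normal vector. The constrained lasso with radius $c$ is
$$\hat\beta_n\in\arg\min_\beta\{\|y-X\beta\|_2^2:\|\beta\|_1\le c\}.\tag{1}$$

Zerbib, Li, Hsieh, and Cevher [25] bound the error of (1) under a *relaxed RSC condition* on $X$, which they establish for random designs. For an $s$-sparse $\beta^*$ and $c=\|\beta^*\|_1$, the bound is of order $\sigma\sqrt{s\log p/n}$, and it holds for $s$ up to order $n/\log p$.

A user of the lasso, however, holds one particular matrix. This paper asks for which $s$ such a guarantee can be *certified* from $X$ in polynomial time, and how accurately the estimation error can be computed.

### B. Related Work

Efficiently verifiable conditions for sparse recovery are given in [6], [11], [12]. On random designs they reach sparsity of order about $\sqrt n$, and [11] proves that its condition cannot exceed this order. The gap between verifiable and unverifiable conditions continues to motivate new estimators [13].

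Exact verification is NP-hard for the restricted isometry property, the null space property, and restricted eigenvalues [1], [8], [21]. For the restricted isometry property, constant-factor gaps are hard as well [16], [24]. The closest worst-case result is that of Bhattiprolu [3]. It shows that the largest $\ell_2/\ell_1$ ratio in a subspace is hard to approximate within an almost polynomial factor, unless NP has randomized quasi-polynomial algorithms. These results do not locate a threshold between $\sqrt n$ and $n$.

The existing evidence for a threshold at $\sqrt n$ is average-case. The reductions in [14], [23] assume that planted subgraphs are hard to detect. They violate restricted isometry through a sparse eigenvalue that is too *large*, which does not by itself harm the lasso. The results in [4], [7] concern low-degree polynomial tests.

The proof below uses several earlier ideas:

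- comparing row and column views of a matrix, from tensor code testing [18];
- linear encodings of a clique, from [15];
- the expanders of [10], whose linearity was observed in [5];
- discarding colliding entries, as in expander-based sparse recovery [2].

### C. Contributions

The main result, Theorem IV.1, shows under standard worst-case assumptions that two kinds of designs cannot be told apart in polynomial time. On the first kind, the lasso attains its usual rate up to sparsity of order $n/\log p$. On the second, a parameter of sparsity $\sqrt n\log^7 n$ need not even be identifiable. Linear programming tells them apart below a constant multiple of $\sqrt{n/\log p}$.

This has two consequences.

- The worst-case error of the lasso, the minimax error, and the best tolerance in the relaxed RSC condition cannot be approximated within $n^{1/4}/\log^7 n$. For the two errors in the noiseless case, the exponent $1/4$ is optimal (cf. Corollary 1).
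- Below the threshold, there are efficient honest confidence balls of radius $O(\sigma\sqrt{s\log p/n})$. Above it, no efficient honest procedure can even return a bounded ball on all designs of the first kind (cf. Corollary 2).

The hard designs have superpolynomially many columns. For sparsity $n^{1/2+\varepsilon}$, it suffices that $\log p/\log n$ grows arbitrarily slowly.

## II. Notation and Basic Definitions

Write $[m]:=\{1,\dots,m\}$, and let $\mathcal B_1$ be the unit $\ell_1$-ball. A vector is *$s$-sparse* if it has at most $s$ non-zero entries. For a matrix $M$, the submatrix formed by the rows in $\mathcal I$ is $M_{\mathcal I}$. A design is *normalized* if each of its columns has $\ell_2$-norm at most $\sqrt n$.

**Definition II.1** (Relaxed RSC [25])**.** The *$(\mu,t_n)$-relaxed RSC condition* holds at $\beta^*\in c\mathcal B_1$ if $n^{-1}\|Xv\|_2^2\ge\mu\|v\|_2^2$ for every $v\in c\mathcal B_1-\beta^*$ with $\|v\|_2>t_n$.

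Algorithms may be randomized, and their inputs are rational. An algorithm *distinguishes* two classes of designs if, for all large $n$, it names the class of any member with probability at least $2/3$. It *approximates $Q(X)$ within $F$* if its output lies in $[Q(X),F\,Q(X)]$ with probability at least $2/3$.

**Definition II.2.** A *binary constraint satisfaction problem (CSP)* with parameter $k$ has $k$ variables over an alphabet of size $N$, and at most $k$ constraints. Each constraint lists the allowed values of two variables. The *value* of the CSP is the largest fraction of constraints satisfied by one assignment.

An algorithm is *fixed-parameter tractable (FPT)* if it runs in time $f(k)N^{O(1)}$ for a computable $f$. Bounding the number of constraints by $k$ rather than $k^2$ is harmless, since dummy variables can be added.

## III. Regular and Degenerate Designs

### A. Definition of the Two Classes

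Let $c_0$ be the universal constant fixed in Proposition III.2.

**Definition III.1.** A normalized design is *$\mu$-regular* if
$$\frac1n\|Xv\|_2^2\ge\mu\|v\|_2^2-c_0\frac{\log p}{n}\|v\|_1^2\quad\text{for all }v\in\mathbb R^p.\tag{2}$$
It is *$s$-degenerate* if $Xv=0$ for some non-zero $s$-sparse $v$.

Up to constants, (2) is the inequality satisfied by Gaussian designs [19]. The next proposition, whose proof is standard, gives the statistical meaning of the two classes. Put
$$\rho:=\sqrt{\frac{2c_0\log p}{\mu n}},\qquad\lambda:=\sigma\sqrt{\frac{2\log(2p)}{n}}.$$

**Proposition III.1.** *The following hold.*

1) *If $X$ is $\mu$-regular and $\beta^*\in c\mathcal B_1$, then the $(\mu/2,2c\rho)$-relaxed RSC condition holds, and*
$$\mathbb E\|\hat\beta_n-\beta^*\|_2\le2c\rho+2\sqrt{c\lambda/\mu}.$$
2) *If moreover $\beta^*$ is $s$-sparse, $c=\|\beta^*\|_1$, and $4s\rho^2\le1$, then the $(\mu/2,0)$-relaxed RSC condition holds, and*
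$$\mathbb E\|\hat\beta_n-\beta^*\|_2\le4\sqrt s\,\lambda/\mu.$$
3) *If $X$ is $s$-degenerate, then for every $c>0$ there is an $s$-sparse $\beta^*$ with $\|\beta^*\|_1=c$ at which the relaxed RSC condition fails for all $\mu>0$ and $t_n<2c/\sqrt s$. Every estimator has expected error at least $c/\sqrt s$ at $\beta^*$ or at $-\beta^*$.*

*Proof.* By (2), $n^{-1}\|Xv\|_2^2\ge(\mu/2)\|v\|_2^2$ whenever $\|v\|_2\ge\rho\|v\|_1$. Every $v\in c\mathcal B_1-\beta^*$ satisfies $\|v\|_1\le2c$, and in case 2 also $\|v\|_1\le2\sqrt s\|v\|_2$. This gives both RSC statements.

Let $\Delta_n:=\hat\beta_n-\beta^*$ and $\Lambda:=(\sigma/n)\|X^Tw\|_\infty$. The optimality condition for (1) gives $n^{-1}\|X\Delta_n\|_2^2\le\Lambda\|\Delta_n\|_1$. Since $\mathbb E\Lambda\le\lambda$, both error bounds follow.

In case 3, rescale a sparse null vector to obtain $\beta^*$. Then $\|\beta^*\|_2\ge c/\sqrt s$, the null vector $-2\beta^*$ lies in $c\mathcal B_1-\beta^*$, and $\pm\beta^*$ generate the same distribution of $y$. □

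Regular designs can be produced by compressing a matrix whose sparse eigenvalues are bounded below.

**Proposition III.2.** *There is a universal integer $c_1$ such that the following holds with $c_0:=6c_1$. Let $A$ have $p$ columns of unit $\ell_2$-norm, let $2\le K\le p$, and set $n:=c_1K\lceil\log_2p\rceil$. Let $G$ be a matrix of independent random signs with $n$ rows, and let $X:=\frac{20}{21}GA$.*

*With probability at least $0.99$, $X$ is normalized. On the same event, if $\|Av\|_2^2\ge\gamma\|v\|_2^2$ for all $K$-sparse $v$, then $X$ is $0.8\gamma$-regular.*

*Proof.* Let the columns of $V$ be an orthonormal basis for the span of some $K$ columns of $A$. The rows of $GV$ are independent, isotropic, and subgaussian with a universal constant. By [22, Theorem 5.39], its singular values lie within $C\sqrt K+u$ of $\sqrt n$ with probability at least $1-2e^{-c'u^2}$, for universal $C,c'>0$.

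Take $u=\sqrt n/40$ and a union bound over at most $p^K$ spans. For $c_1$ large, with probability at least $0.99$,
$$\tfrac{19}{21}\|Av\|_2\le n^{-1/2}\|Xv\|_2\le\|Av\|_2\quad\text{for all $K$-sparse }v.$$
Thus $X$ is normalized. Under the eigenvalue assumption, $\Gamma:=n^{-1}X^TX-0.8\gamma I$ is non-negative on $K$-sparse vectors, and its diagonal entries are at most one.

We finish with the sampling argument of [17]. Given $v\ne0$, let $z$ be the average of $K$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_i)e_i$ with probability $|v_i|/\|v\|_1$. Then
$$0\le\mathbb E\,z^T\Gamma z\le(1-1/K)\,v^T\Gamma v+\|v\|_1^2/K.$$
Hence $v^T\Gamma v\ge-\|v\|_1^2/(K-1)$. Finally, $1/(K-1)\le2/K\le c_0n^{-1}\log p$. □

### B. Discussions

The two classes are disjoint when $s<\mu n/(c_0\log p)$. The linear programming approach of [11] separates them efficiently up to the square root of this level.

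**Proposition III.3.** *Let $s<\mu n/(c_0\log p)$ be a positive integer, and put $j:=\lfloor c_0s^2\log p/(\mu n)\rfloor+1$. Then $\mu$-regular and $s$-degenerate designs can be distinguished by solving at most $(2p)^j$ linear programs.*

*Proof.* By enumerating supports and signs, compute
$$\alpha_j:=\max\{\|v_{\mathcal J}\|_1:|\mathcal J|=j,\ Xv=0,\ v\in\mathcal B_1\}.\tag{3}$$
Since $j\le s$, a degenerate design has $\alpha_j\ge j/s$. On a regular design, (2) gives $\alpha_j^2\le jc_0\log p/(\mu n)<j^2/s^2$. □

A matching hardness result must turn a solution of a hard problem into an $s$-sparse null vector. When there is no solution, it must exclude even approximate null vectors on almost $s^2$ coordinates. The reduction below does this by attaching to every column a short linear hash of the *entire* candidate solution.

## IV. Main Result and Its Implications

The main theorem uses either of two standard assumptions. The first implies the second.

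**Assumption 1** (Randomized exponential time hypothesis)**.** *For some $\delta>0$, no bounded-error randomized algorithm solves 3-SAT on $m$ variables in time $O(2^{\delta m})$.*

**Assumption 2.** *No bounded-error randomized FPT algorithm decides whether an $N$-vertex graph has a clique of size $k$.*

**Theorem IV.1.** *Fix $\varepsilon\in(0,1/2)$ and a computable, non-decreasing, unbounded function $g(n)=O(\log n)$. Consider either of the ranges*

a) $s=\sqrt n\log^7n$ *and* $p\le\exp(\log^6n)$;

b) $s=n^{1/2+\varepsilon}$ *and* $p\le n^{g(n)}$.

*Under Assumption 1, no polynomial-time algorithm distinguishes $\frac12$-regular designs from $s$-degenerate designs in that range. Under Assumption 2, the same holds with $\frac12$ replaced by $1/g(n)$.*

*Proof.* See Section V-A. □

*Remark.* The theorem applies to every property that holds for regular designs and fails for degenerate ones. Examples are the null space property and positivity of the restricted eigenvalue or compatibility constant, at any order between $s$ and a small multiple of $\mu n/\log p$.

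Now take $c=1$ and consider four quantities attached to a design:

- $\mathcal E(X)$, the largest expected $\ell_2$-error of (1) over $\beta^*\in\mathcal B_1$;
- $\mathcal M(X)$, the minimax expected $\ell_2$-error over $\mathcal B_1$;
- $t(X)$, the infimum of the $t_n$ for which the $(\frac14,t_n)$-relaxed RSC condition holds throughout $\mathcal B_1$;
- $r(X):=\max\{\|v\|_2:v\in\mathcal B_1,\ Xv=0\}$, the $\ell_2/\ell_1$ ratio of the null space.

**Corollary 1.** *Let $0\le\sigma\le n^{-1/2}$. Under Assumption 1, none of these quantities can be approximated within $n^{1/4}/\log^7n$ in polynomial time.*

*Conversely, $r(X)$ can be approximated within $O(n^{1/4})$ in polynomial time, and so can $\mathcal E(X)$ and $\mathcal M(X)$ when $\sigma=0$.*

*Proof.* See Section V-B. □

Access to the sample does not remove the barrier. Let $\sigma=1$, and consider procedures that map $(X,y)$ to a Euclidean ball, possibly of infinite radius. Call a procedure *$s$-honest* if, for every normalized design and every $s$-sparse $\beta^*$, its ball contains $\beta^*$ with probability at least $0.9$. An efficient procedure reads $y$ to polynomially many bits.

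**Corollary 2.** *The following hold.*

1) *If $s\le\frac18\sqrt{n/(2c_0\log p)}$, there is a polynomial-time $s$-honest procedure whose radius is $O(\sqrt{s\log p/n})$ on every $\frac12$-regular design.*
2) *Under Assumption 1, in either range of Theorem IV.1, no polynomial-time $s$-honest procedure has finite radius with probability at least $1/2$ on every $\frac12$-regular design, even at $\beta^*=0$.*

*Proof.* See Section V-C. □

The first assertion follows the method of [12]. It is included to show that the second is sharp.

## V. Proofs

### A. Proof of Theorem IV.1

We construct a family of linear hash functions, use it to turn a constraint system into a matrix, and then choose the parameters.

**Linear hashing.** Let $h\ge2$ be a power of two, let $\nu$ be a positive even integer, and let $m\ge2$. Put
$$\mathbb F:=\mathbb F_h,\qquad D:=h^\nu,\qquad\ell:=2\nu^2,\qquad B:=2\nu mh.$$

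**Proposition V.1.** *In time polynomial in $D$ and $m$, one can construct $\Pi_1,\dots,\Pi_D\in\mathbb F^{\ell\times m}$ with the following property. For every $\mathcal U\subseteq\mathbb F^m$ with $|\mathcal U|\le D^2$, each $u\in\mathcal U$ can be declared* bad *at no more than $B$ indices $a\in[D]$, and* good *at the others, so that each $\Pi_a$ is injective on the vectors good at $a$.*

*Proof.* We use [10, Theorem 3.3], which states the following. Let $E$ be an irreducible polynomial of degree $m$ over $\mathbb F_D$. Join each polynomial $f$ of degree less than $m$ to the $D$ points
$$\big(a,\ f(a),\ (f^h\bmod E)(a),\ \dots,\ (f^{h^{J-1}}\bmod E)(a)\big),\qquad a\in\mathbb F_D.$$
Then every set $\mathcal V$ of at most $h^J$ polynomials has at least $\big(D-(m-1)(h-1)J\big)|\mathcal V|$ neighbors.

Take $J=2\nu$, identify $[D]$ with $\mathbb F_D$, and regard $u\in\mathbb F^m$ as a coefficient vector. The polynomial $E$ can be found in polynomial time [20]. Raising to the power $h$ is $\mathbb F$-linear. For fixed $a$, the last $J$ coordinates therefore define an $\mathbb F$-linear map
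$$\Pi_a:\mathbb F^m\to\mathbb F_D^{2\nu}\cong\mathbb F^\ell.$$

We may assume $B<D$. Every $\mathcal V\subseteq\mathcal U$ has at least $(D-B)|\mathcal V|$ neighbors. By Hall's theorem, each $u\in\mathcal U$ can be assigned $D-B$ of its neighbors so that no neighbor is assigned twice. Declare $u$ good at $a$ when $(a,\Pi_au)$ is assigned to it. □

**The matrix.** A *matrix system* consists of $T$ constraints on an unknown $M\in\mathbb F^{m\times m}$. Constraint $\tau$ is given by a set $\mathcal I_\tau\subseteq[m]$ of at most $\kappa$ rows and a list $\mathcal R_\tau\subseteq\mathbb F^{\mathcal I_\tau\times m}$. It is satisfied when $M_{\mathcal I_\tau}\in\mathcal R_\tau$.

Given such a system, define a real matrix $A$. Its rows are indexed by tuples $(\tau,a,b,P,Q)$, where $\tau\in[T]$, $a,b\in[D]$, $P\in\mathbb F^{\ell\times\ell}$, and $Q\in\mathbb F^{\mathcal I_\tau\times\ell}$. It has two kinds of columns.

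- A *left column* is indexed by $(\tau,a,Y,Z)$, with $Y\in\mathbb F^{\ell\times m}$ and $Z\in\mathcal R_\tau$. It equals $D^{-1/2}$ in the $D$ rows
$$(\tau,a,b,\ Y\Pi_b^T,\ Z\Pi_b^T),\qquad b\in[D].$$
- A *right column* is indexed by $(b,W)$, with $W\in\mathbb F^{m\times\ell}$. It equals $-(TD)^{-1/2}$ in the $TD$ rows
$$(\tau,a,b,\ \Pi_aW,\ W_{\mathcal I_\tau}),\qquad\tau\in[T],\ a\in[D].$$

All other entries are zero, and zero rows are omitted. Every column has unit norm. The number of columns is
$$p=Dh^{\ell m}\Big(1+\sum_\tau|\mathcal R_\tau|\Big),\tag{4}$$
and there are at most $pTD$ rows.

**Proposition V.2.** *If some $M$ satisfies all constraints, then $A$ has a non-zero $(T+1)D$-sparse null vector.*

*Proof.* Give coefficient $1$ to the $TD$ left columns $(\tau,a,\Pi_aM,M_{\mathcal I_\tau})$, and coefficient $\sqrt T$ to the $D$ right columns $(b,M\Pi_b^T)$.

For each $(\tau,a,b)$, exactly one chosen left column and one chosen right column have a non-zero entry in a row beginning with $(\tau,a,b)$. Both entries lie in the row
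$$(\tau,a,b,\ \Pi_aM\Pi_b^T,\ M_{\mathcal I_\tau}\Pi_b^T).$$
Their contributions, $D^{-1/2}$ and $-D^{-1/2}$, cancel. □

For $\gamma\in(0,1)$, define
$$\eta:=\frac{(\ell+\kappa)B}{D},\qquad K:=\left\lfloor\frac{\gamma^2}{2500\,\eta^2T}\right\rfloor.\tag{5}$$
The quadratic gap comes from the fact that $K$ grows like $D^2$, whereas the sparsity in Proposition V.2 grows like $D$.

**Proposition V.3.** *If every $M$ satisfies at most $(1-\gamma)^2T$ constraints, then $\|Av\|_2^2\ge0.9\gamma\|v\|_2^2$ for every $K$-sparse $v$.*

*Proof.* Assume $v\ne0$, and discard the columns outside its support. Let $v_L$ and $v_R$ be its left and right parts.

Let $\mathcal U\subseteq\mathbb F^m$ contain all rows of the matrices $Y$ and $Z$, and all columns of the matrices $W$, that occur in the remaining column indices. By (5), $|\mathcal U|\le(\ell+\kappa)K\le D^2$, so Proposition V.1 applies.

Classify the non-zero entries of $A$ as follows.

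- The entry of $(\tau,a,Y,Z)$ with index $b$ is *good* if all rows of $Y$ and $Z$ are good at $b$.
- The entry of $(b,W)$ with index $(\tau,a)$ is *good* if all columns of $W$ are good at $a$.

In each column, at most a fraction $\eta$ of the non-zero entries fail to be good. Write
$$A=A_L+A_R+A_0,$$
where $A_L$ and $A_R$ contain the good entries of the left and right columns, and $A_0$ contains the rest.

*Step 1: good entries on the same side do not collide.* Consider a row $(\tau,a,b,P,Q)$. The map $\Pi_b$ is injective on vectors good at $b$. Hence at most one left column has a good entry there, because $P$ and $Q$ determine its $Y$ and $Z$ row by row. Likewise, at most one right column has a good entry there, because $P=\Pi_aW$ determines $W$ column by column.

Thus the columns of $A_L$ have disjoint supports, as do those of $A_R$. Consequently,
$$(1-\eta)\|v_L\|_2^2\le\|A_Lv\|_2^2\le\|v_L\|_2^2,\qquad\|A_Rv\|_2^2\ge(1-\eta)\|v_R\|_2^2.\tag{6}$$

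*Step 2: the two sides overlap little.* Fix a right column $(b,W)$, and decode a matrix $M$ from it. The $i$-th row of $M$ is the vector $u\in\mathcal U$ that is good at $b$ and for which $\Pi_bu$ equals the $i$-th row of $W$. There is at most one such vector. If there is none, the row is zero.

Suppose that a row $(\tau,a,b,\Pi_aW,W_{\mathcal I_\tau})$ of this column contains a good entry of a left column $(\tau,a,Y,Z)$. Then $Z\Pi_b^T=W_{\mathcal I_\tau}$, and all rows of $Z$ are good at $b$. It follows that $M_{\mathcal I_\tau}=Z\in\mathcal R_\tau$, so $M$ satisfies constraint $\tau$.

The matrix $M$ does not depend on $(\tau,a)$. Hence at most $(1-\gamma)^2TD$ of the $TD$ non-zero entries of this right column lie in non-zero rows of $A_L$. The columns of $A_R$ have disjoint supports, so the restriction of $A_Rv$ to those rows has norm at most $(1-\gamma)\|v_R\|_2$. Therefore
$$2|\langle A_Lv,A_Rv\rangle|\le2(1-\gamma)\|v_L\|_2\|v_R\|_2\le(1-\gamma)\|v\|_2^2.$$
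Together with (6), this shows that $z:=(A_L+A_R)v$ satisfies
$$\|z\|_2^2\ge(\gamma-\eta)\|v\|_2^2.\tag{7}$$

*Step 3: the remaining entries cannot cancel $z$.* By Step 1, each coordinate of $z$ is a sum of at most two terms, so $\|z\|_\infty\le2D^{-1/2}\|v\|_2$. Each column of $A_0$ has $\ell_1$-norm at most $\eta\sqrt{TD}$. Hence
$$|\langle z,A_0v\rangle|\le\|z\|_\infty\,\eta\sqrt{TD}\,\|v\|_1\le2\eta\sqrt{TK}\,\|v\|_2^2.$$
Expanding $\|z+A_0v\|_2^2$, dropping $\|A_0v\|_2^2$, and using (7) gives
$$\|Av\|_2^2\ge\big(\gamma-\eta-4\eta\sqrt{TK}\big)\|v\|_2^2.$$
By (5), $\eta+4\eta\sqrt{TK}\le5\eta\sqrt{TK}\le\gamma/10$. □

**The hard problem.** Consider distinguishing binary CSPs of value $1$ from those of value at most $1-\theta$.

- Under Assumption 1, there is a universal $\theta>0$ for which this problem has no randomized FPT algorithm. This is the main theorem of [9]. It is proved by a reduction from 3-SAT, and so applies to randomized algorithms as well.
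- Under Assumption 2, the same holds with $\theta=1/k$. Use one variable for each clique vertex and one adjacency constraint for each pair, and add dummy variables.

We may assume that $N$ exceeds any prescribed computable function of $k$, by adding symbols that satisfy no constraint.

Replace the constraints by the conjunctions of all their ordered $j$-tuples. This raises the value to the power $j$. Under Assumption 1, take a constant even $j$ with $(1-\theta)^j\le0.01$, and set $\gamma:=0.9$. Under Assumption 2, take $j=2$ and $\gamma:=1/k$. In both cases the new value is either $1$ or at most $(1-\gamma)^2$, and the number $T\le k^j$ of constraints is a perfect square.

Let $m=kd$, where $d$ and $h$ will satisfy $h^{dm}\ge N$. Encode the alphabet injectively in $\mathbb F^{d\times m}$, and let the $i$-th block of $d$ rows of $M$ represent the $i$-th variable. A block that encodes no symbol violates every constraint involving it. This gives a matrix system with the same value, with $\kappa=2jd$ and $|\mathcal R_\tau|\le N^{2j}$.

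Construct $A$, which is rational because $D$ and $T$ are squares. Then construct $X$ by Proposition III.2, with $K$ as in (5). Here $K\le D^2\le p$, and $K\to\infty$ for the parameters below. With probability at least $0.99$:

- if the value is $1$, then $X$ is $(T+1)D$-degenerate, by Proposition V.2;
- otherwise $X$ is $0.72\gamma$-regular, by Proposition V.3.

Under Assumption 1, $0.72\gamma>1/2$. Under Assumption 2, $0.72\gamma\ge1/g(n)$ once $N$ is large in terms of $k$.

It remains to choose the parameters. Below, $N\to\infty$, and implied constants may depend on $k$ and $\varepsilon$.

**Range a).** Put $L:=\lceil\log_2N\rceil$, and take
$$h=2,\qquad d=\lceil L^{1/2}\rceil,\qquad\nu=2\lceil L^{1/5}\rceil.$$
Then $dm\ge L$ and $\ell m=O(L^{9/10})$, so (4) gives $p\le N^{2j+1}$ for large $N$. Moreover,
$$(\ell+\kappa)B=O(L^{6/5})=O(\nu^6),\qquad K=\Omega(4^\nu/\nu^{12}).$$
In particular, $\log n\ge\log K\ge\nu$ for large $N$. Therefore
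$$(T+1)D=O(\nu^6\sqrt K)\le\sqrt n\log^7n,\qquad\log p=O(\nu^5)\le\log^6n.$$

**Range b).** Take $d=1$, and let $h$ be the least power of two with $h^k\ge N$. Fix an even $\nu$ with $\nu/(2\nu-2)<1/2+\varepsilon$. Since $h^k\le2^kN$, (4) gives
$$p\le2T\,(2^kN)^{\nu+2\nu^2+2j},$$
where the exponent does not depend on $k$. By (5), $K=\Theta(h^{2\nu-2})$. Hence, for large $N$,
$$(T+1)D=O(h^\nu)\le K^{1/2+\varepsilon}\le n^{1/2+\varepsilon}.$$
Also $\log p/\log n=O(1)$, so $p\le n^{g(n)}$ for large $N$.

In both ranges the reduction runs in FPT time. A polynomial-time distinguisher would therefore solve the hard CSP problem in FPT time, with success probability at least $0.99\cdot\frac23>\frac12$. Repetition amplifies this probability, contradicting the assumption. □

### B. Proof of Corollary 1

Use range a). On a $\frac12$-regular design, all four quantities are
$$O\big(\sqrt{\log p/n}\big)=O(n^{-1/2}\log^3n),$$
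by (2), Proposition III.1, and $\sigma\le n^{-1/2}$. On an $s$-degenerate design, all four are at least
$$s^{-1/2}=n^{-1/4}\log^{-7/2}n.$$
The ratio of these bounds exceeds $n^{1/4}/\log^7n$ for large $n$. An approximation within that factor would thus contradict Theorem IV.1.

For the converse, compute $\alpha_1$ from (3). Since $\|v\|_\infty^2\le\|v\|_2^2\le\|v\|_\infty\|v\|_1$, we have $\alpha_1\le r(X)\le\sqrt{\alpha_1}$. Any $n+1$ columns are dependent, so $r(X)\ge(n+1)^{-1/2}$. Hence
$$r(X)\le\sqrt{\alpha_1}\le\sqrt{r(X)}\le(n+1)^{1/4}\,r(X).$$
When $\sigma=0$, the error of (1) is a null vector in $2\mathcal B_1$. Together with the two-point argument in Proposition III.1, this gives $r(X)\le\mathcal M(X)\le\mathcal E(X)\le2r(X)$. □

### C. Proof of Corollary 2

On a $\frac12$-regular design, (2) implies
$$|v_i|\le\sqrt{2/n}\,\|Xv\|_2+\|v\|_1/(8s)\quad\text{for all }v\text{ and }i.$$
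The right-hand side is the support function of a sum of two convex sets, and that sum must contain $e_i$. So there is $u_i\in\mathbb R^n$ with $\|u_i\|_2\le\sqrt{2/n}$ and $\|e_i-X^Tu_i\|_\infty\le1/(8s)$. Convex programming then finds vectors satisfying the weaker, directly checkable conditions
$$\|u_i\|_2\le2/\sqrt n,\qquad\|e_i-X^Tu_i\|_\infty\le1/(4s),\qquad i\in[p].\tag{8}$$

Given any design, the procedure searches for such vectors, and returns $\mathbb R^p$ if the search fails. Otherwise it sets $\zeta:=2\sqrt{2\log(40p)/n}$ and computes
$$\tilde\beta\in\arg\min\Big\{\|\beta\|_1:\max_i|\langle u_i,y-X\beta\rangle|\le\zeta\Big\},$$
taking $\tilde\beta=0$ if the program is infeasible. It returns the ball of radius $4\zeta\sqrt{2s}$ around $\tilde\beta$.

With probability at least $0.95$, $\beta^*$ is feasible. In that case $\Delta:=\tilde\beta-\beta^*$ satisfies $\|\Delta\|_1\le2s\|\Delta\|_\infty$, and (8) gives
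$$\|\Delta\|_\infty\le2\zeta+\|\Delta\|_1/(4s).$$
Thus $\|\Delta\|_\infty\le4\zeta$ and $\|\Delta\|_2\le4\zeta\sqrt{2s}$. This proves the first assertion.

For the second, run an $s$-honest procedure on $(X,y)$ with $y$ standard normal. Its rounding can be sampled efficiently to negligible total variation error. If $X$ has an $s$-sparse null vector $v\ne0$, this is the distribution of the sample under $\beta^*=xv$ for every real $x$. Each point $xv$ is therefore covered with probability at least $0.9$. Letting $x\to\infty$ shows that the radius is finite with probability at most $0.1$.

If the radius were finite with probability at least $1/2$ on every regular design, a constant number of runs would distinguish the two classes. This contradicts Theorem IV.1. □

## VI. Discussions

The hard designs have independent, identically distributed subgaussian rows, with covariance proportional to $A^TA$. The reduction knows $A$, so the lower bound persists when the population covariance is given to the algorithm. Randomness enters only in the compression to $n$ rows.

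Theorem IV.1 rules out a certifier that is sound on all designs and succeeds on all regular ones. It does not rule out certificates for special families, and it says nothing about the average-case problem for isotropic random designs.

Three extensions are not proved here:

- The number of columns is superpolynomial in $n$, so the theorem does not cover $p\le n^C$ for a fixed $C$.
- The assumptions are stronger than NP $\not\subseteq$ BPP.
- The regular designs constructed here need not satisfy the upper half of the restricted isometry property, because many columns of $A$ share a row. The error bounds for the lasso do not use that half.
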